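# When Prompting a Pretrained Attention Layer Is a Universal Approximator

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix-tuning is a universal approximator for specially constructed attention weights. The inverse problem, which asks what a *given* pretrained model can approximate, has remained open. We solve it for element-wise functions and one multi-head attention layer. For any full-rank weights, the layer is universal if and only if it can be prompted to approximate one explicit linear function. In the standard architecture, this is governed by a growth rate of matrix products that depends only on the key and value weights. For almost all weights, we determine the approximable functions exactly: they are tied to the gradient of a cumulant generating function on an explicit set of queries, and are unconstrained elsewhere. Random layers with at least three heads are universal with high probability. Nevertheless, whether a given three-head layer is universal is undecidable.

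## 1 Introduction

Prompt tuning (Lester et al., 2021) and prefix-tuning (Li and Liang, 2021) adapt a transformer by placing trainable vectors before its input. The weights stay frozen. Anyone adapting a model, or trying to prevent its adaptation, therefore needs to know what those particular weights allow.

Most universality results choose the weights. Wang et al. (2023), Hu et al. (2025) and Nakada et al. (2025) construct transformers that prompts can program. Petrov et al. (2024b) show that one attention head suffices for all continuous functions on a hypersphere, by placing keys and values in orthogonal subspaces. Hsu and Lai (2026) approximate scalar functions by prompting an attention layer with random weights. On the negative side, prefixes preserve the relative attention over the input (Petrov et al., 2024a), and bounded prompts have limited memory (Meyer et al., 2025).

These results do not identify the functions available to a given model. Petrov et al. (2024b) pose this inverse problem at the end of their paper, noting that pretraining is unlikely to produce their construction. The difficulty is already present in one standard layer. Its heads share every prefix vector, and the keys of that vector determine its values. A vector meant to sharpen one head is thus seen, with a large value, by the others.

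We determine when this interference can be overcome. In particular:

1. We give a necessary and sufficient condition for a layer to be universal, and show that a single linear target tests it (Theorem 2).
2. For the standard architecture, we express this condition as $\rho>1$ for an explicit growth rate $\rho$ (Theorem 3).
3. For almost all such layers, universal or not, we describe all approximable element-wise functions (Theorem 4).
4. We show that three heads make universality typical (Theorem 5) and also undecidable (Theorem 6).

## 2 Background Material

### 2.1 Transformer Architecture

A layer has dimension $d$ and $h$ heads of dimension $r<d$. Head $a$ has frozen query, key and value matrices $W_Q^a,W_K^a,W_a\in\mathbb R^{r\times d}$. Put $H_a=(W_Q^a)^\top W_K^a$. Given a prefix $P=(p_1,\dots,p_N)$ in $\mathbb R^d$ and inputs $X=(x_1,\dots,x_T)$ on the sphere $S^{d-1}$, head $a$ outputs at position $t$

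$$
\frac{\sum_i e^{\langle y,p_i\rangle}W_ap_i+\sum_j e^{\langle y,x_j\rangle}W_ax_j}{\sum_i e^{\langle y,p_i\rangle}+\sum_j e^{\langle y,x_j\rangle}},\qquad y=H_a^\top x_t. \tag{1}
$$

The index $j$ may range over all positions or over $j\le t$. The layer output $u(X;P)_t\in\mathbb R^{hr}$ concatenates the heads. A residual connection or an injective output projection only relabels the targets, so we omit both. For one layer, prefix-tuning in this form coincides with soft prompting.

Let $W_K$ and $W_V$ be the $hr\times d$ matrices obtained by stacking the key and value matrices. **We assume throughout that $W_K$, $W_V$ and every $W_Q^a$ have full row rank.**

Let $U_a$ and $V_a$ be the row spaces of $W_K^a$ and $W_a$. The subspaces $U_1,\dots,U_h$ are linearly independent. The *query set* $Q_a=H_a^\top S^{d-1}$ is a solid ellipsoid in $U_a$ centered at the origin, because $r<d$.

### 2.2 Universal Approximation

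Fix $T\ge2$. Our targets are the element-wise functions of Petrov et al. (2024b).

**Definition 1 (Approximable Function).** A continuous $G:S^{d-1}\to\mathbb R^{hr}$ is *approximable* if
$$\inf_P\ \sup_X\ \max_t\|u(X;P)_t-G(x_t)\|=0.$$

A head can only compute functions of its own query (Lemma 1). The following is therefore the most a layer can achieve.

**Definition 2 (Universal Layer).** A layer is *universal* if $x\mapsto(g_a(H_a^\top x))_{a\le h}$ is approximable for all continuous $g_a:Q_a\to\mathbb R^r$.

On any compact input set where each query map is injective, a universal layer approximates every continuous $\mathbb R^{hr}$-valued function, by the Tietze extension theorem. For generic query matrices, this includes a fixed sphere $S^m\subset S^{d-1}$ with $m<r$.

## 3 Universal Approximation with a Pretrained Attention Layer

We first remove the input terms from (1). A *weighted prefix* is a nonzero, finitely supported positive measure $\pi$ on $\mathbb R^d$. Its *potential* is the convex function

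$$\phi_\pi(y)=\log Z_\pi(y),\qquad Z_\pi(y)=\int e^{\langle y,p\rangle}\,d\pi(p).$$

Attention to $\pi$ alone gives $W_a\nabla\phi_\pi(y)$. This gradient form is familiar from Ramsauer et al. (2021). What matters here is that all heads share one potential.

A *family* is a tuple $K=(K_1,\dots,K_h)$ of compact convex sets with $0\in K_a\subseteq Q_a$. The *error of $\pi$ on $K$* for a target $g=(g_a)$ is

$$\max_a\ \max_{y\in K_a}\|W_a\nabla\phi_\pi(y)-g_a(y)\|.$$

Write $e(g;K)$ for its infimum over $\pi$.

**Lemma 1.** *$G$ is approximable if and only if $G_a(x)=g_a(H_a^\top x)$ for continuous functions $g_a$ with $e(g;Q)=0$.*

The proof is in Appendix A. Weights are implemented by repeating prefix vectors.

Head $a$ controls the derivatives of the potential along $V_a$. If moving a query along $V_a$ takes it into the convex hull of other heads' queries, convexity relates the outputs of these heads. An obstruction arises when such moves can continue indefinitely.

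**Definition 3 (Trap).** Let $C_a(K)=\operatorname{conv}\big(\{0\}\cup\bigcup_{b\ne a}K_b\big)$. A family $K$ is a *trap* if
$$K_a\subseteq V_a+C_a(K)\quad\text{for every }a.$$
It is *trivial* if every $K_a=\{0\}$.

There is a largest trap $K^*$ (Lemma A.1). Each $K_a^*$ is symmetric, since the negative of a trap is a trap. Our first theorem shows that all of the approximation error comes from $K^*$.

**Theorem 1 (Localization).** *Suppose $U_a\cap V_a=\{0\}$ for every $a$. Then $e(g;Q)=e(g;K^*)$ for every continuous $g$.*

The idea is to use vectors $p$ with $W_ap=0$. A large multiple of such a vector sharpens head $a$ without changing its values. If $p$ separates a slice of $Q_a$ from the other query sets, it redirects head $a$ on that slice and leaves the other heads alone. We remove the slice and repeat at a smaller scale. This process reaches every query outside $K^*$. Appendix A has the full proof.

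**Theorem 2 (Universality Criterion).** *The following are equivalent:*

1. *The layer is universal.*
2. *The linear function $x\mapsto(-W_aH_a^\top x)_{a\le h}$ is approximable.*
3. *The only trap is the trivial one.*

*Proof.* (1)⇒(2) is immediate.

(3)⇒(1). The family $(Q_a\cap V_a)_a$ is a trap, so $U_a\cap V_a=\{0\}$. As $W_V$ is onto, one vector $p$ satisfies $W_ap=g_a(0)$ for all $a$. Thus $e(g;K^*)=0$, and Theorem 1 and Lemma 1 apply.

(2)⇒(3). Suppose $K^*$ is nontrivial. By symmetry, the extreme points of every nonzero $K_a^*$ have norm at least some $s>0$. By independence, there is $\theta>0$ such that $\|z-y\|\ge\theta\|y\|$ whenever $y\in U_a$ and $z\in\sum_{b\ne a}U_b$.

Let $\pi$ have error $\eta$ on $Q$ for the target $g_a(y)=-W_ay$. The function $\psi=\phi_\pi+\frac12\|\cdot\|^2$ is $1$-strongly convex, and $\|W_a\nabla\psi\|\le\eta$ on $Q_a$.

Let $y$ maximize $\psi$ over $\bigcup_bK_b^*$. It belongs to some nonzero $K_a^*$ and is an extreme point of that set, so $\|y\|\ge s$. The trap condition gives a convex combination

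$$y+W_a^\top\xi=\sum_jw_jz_j,\qquad z_j\in\{0\}\cup\bigcup_{b\ne a}K_b^*.$$

Here $\|\xi\|\le C$ for a constant depending only on the layer, because the query sets are bounded and $W_a^\top$ is injective. Hence

$$
0\ge\sum_jw_j\psi(z_j)-\psi(y)
\ge\langle W_a\nabla\psi(y),\xi\rangle+\tfrac12\sum_jw_j\|z_j-y\|^2
\ge-C\eta+\tfrac12\theta^2s^2.
$$

Thus $\eta\ge\theta^2s^2/(2C)$ for every $\pi$. By Lemma 1, (2) fails. ∎

The construction also bounds the number of trainable parameters.

**Corollary 1.** *If the layer is universal and every $g_a$ is $L$-Lipschitz, error $\epsilon$ is achieved by a prefix with at most $1+C(L/\epsilon)^r$ distinct vectors. The constant $C$ depends only on the layer.*

The proof is in Appendix A. The vectors may be repeated many times.

## 4 The Inverse Problem for Standard Layers

In the standard architecture, $hr=d$ (Vaswani et al., 2017). The matrix $M=W_VW_K^{-1}$ then maps the keys of a vector to its values. Divide it into $r\times r$ blocks $M_{ab}$. We call the layer *standard* if $hr=d$ and the diagonal blocks are invertible. Define

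$$B_{ba}=-(M_{aa}^{-1}M_{ab})^\top,\qquad b\ne a.$$

Give $y\in U_a$ the coordinates $q\in\mathbb R^r$ defined by $y=(W_K^a)^\top q$. Since $W_a=\sum_bM_{ab}W_K^b$, the set $y+V_a$ meets $\sum_{b\neq a}U_b$ in exactly one point:

$$y-W_a^\top M_{aa}^{-\top}q=\sum_{b\ne a}(W_K^b)^\top B_{ba}q. \tag{2}$$

Thus $B_{ba}$ describes how a query of head $a$ is passed to head $b$.

Let $|\cdot|_a$ be the norm whose unit ball is $Q_a$ in these coordinates. The total size of a query after $n$ such moves is given by

$$m_a^0(q)=|q|_a,\qquad m_a^{n+1}(q)=\sum_{b\ne a}m_b^n(B_{ba}q).$$

**Definition 4 (Growth Rate).** Put
$$\gamma_a(q)=\limsup_{n\to\infty}m_a^n(q)^{1/n},\qquad \rho=\min_{a,\ q\ne0}\gamma_a(q).$$

Call a tuple of subspaces $(R_a)$ *invariant* if $B_{ba}R_a\subseteq R_b$ for all $b\neq a$. Each $m_a^n$ is a seminorm, so the sets $\{\gamma_a\le c\}$ form an invariant tuple for every $c\geq0$. In particular, $\gamma_a$ takes at most $r$ values on nonzero vectors, and the minimum exists. These values do not depend on the choice of norms. They are directional versions of the $1$-radius of a set of matrices (Jia, 1995; Protasov, 1997).

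**Theorem 3.** *A standard layer is universal if and only if $\rho>1$. Its largest trap is $K_a^*=\{N_a\le1\}$, where $N_a$ is the increasing limit, with values in $[0,\infty]$, of*

$$N_a^0(q)=|q|_a,\qquad N_a^{n+1}(q)=\max\Big\{|q|_a,\ \sum_{b\ne a}N_b^n(B_{ba}q)\Big\}.$$

Universality thus does not depend on the query matrices. With two heads, it holds exactly when all eigenvalues of $B_{12}B_{21}$ lie outside the closed unit disk. With any number of heads, it fails if

$$\sum_{b\ne a}\|M_{aa}^{-1}M_{ab}\|_2\le1\quad\text{for every }a. \tag{3}$$

The non-universal weights therefore contain an open set. The next theorem describes what such layers can do. Let $R$ be the span of $\bigcup_aK_a^*$, and let $\Omega$ be the interior of $\operatorname{conv}\bigcup_aK_a^*$ relative to $R$.

**Theorem 4 (Inverse Theorem).** *Let $hr=d$. Suppose all blocks $M_{ab}$ are invertible and no $\gamma_a(q)$ equals $1$. These conditions hold for Lebesgue-almost all weights.*

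*A function $G$ is approximable if and only if $G_a(x)=g_a(H_a^\top x)$ for continuous $g_a$, and there is a probability measure $\mu$ on $R$ such that $\phi_\mu(y)=\log\int e^{\langle y,p\rangle}d\mu(p)$ is finite on $\Omega$ and*

$$g_a(y)-W_a\nabla\phi_\mu(y)\in W_a(R^\perp)\qquad\text{for all }a\text{ and all }y\in\operatorname{relint}K_a^*. \tag{4}$$

The gradient is taken within $R$. For necessity, we show that bounded outputs force a bounded potential on the trap, whatever the prefix length. The prefixes then have a limiting distribution. Sufficiency uses Theorem 1. Appendix B proves Theorems 3 and 4.

For $h\ge3$, almost every layer has $R=\{0\}$ or $R=\mathbb R^d$ (Lemma C.1). In the first case, (4) imposes nothing. In the second, all heads must equal projections of one real-analytic gradient on the interior of the trap. Outside the trap, continuity is the only restriction.

## 5 Universality Is Typical but Undecidable

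Call a standard layer *irreducible* if its only invariant tuples are the zero tuple and the full tuple. Define an $h\times h$ matrix $D$ by

$$D_{aa}=0,\qquad D_{ab}=\left|\frac{\det M_{ab}}{\det M_{aa}}\right|^{1/r}\quad(a\ne b).$$

**Theorem 5.** *An irreducible standard layer is universal if $D$ has spectral radius greater than $1$.*

*Now let $hr=d$ and $r\ge2$. Fix any full-rank query and key matrices, and give $W_V$ i.i.d. centered Gaussian entries. For $h\ge3$, the layer is universal with probability at least*
$$1-2h^2r^{2/5}(h-1)^{-2r/5}.$$
*For $h=2$, it is universal with probability at most $1/2$.*

For twelve heads of dimension 64, the failure probability is below $10^{-23}$. The proof is in Appendix C.

The determinant test is only sufficient. No algorithm can complete it.

**Theorem 6.** *It is undecidable whether a standard three-head layer with rational weights is universal, even when $W_K=I$. Moreover, the non-universal layers of this form are not recursively enumerable.*

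By Theorem 2, it is also undecidable whether such a layer can be prompted to approximate a given linear function. The layer has no recurrence, depth or MLP. The unbounded computation comes from the chain of interferences among its heads. Appendix D encodes Post's correspondence problem in this chain.

## 6 Discussion and Conclusions

**Comparison with prior work.** Petrov et al. (2024b) and Hsu and Lai (2026) are closest to this paper. Both establish universality for particular choices or distributions of weights. We use a version of the kernel construction of Petrov et al. to control one head on one slice (Lemma A.2). Our contribution is to decide when all heads can be controlled together, and to identify the approximable functions when they cannot. Theorem 1 is analogous to the localization of the Stone–Weierstrass theorem by Bishop (1961). The test function in Theorem 2 is analogous to those of Korovkin (1953).

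**Element-wise maps and pretrained mixing.** Petrov et al. hypothesize that prefixes supply element-wise maps while pretrained attention mixes tokens, and they suggest reserving a special head for the first task. Universal layers need no such head. Traps scale with the query sets, so a universal layer approximates the maps of Definition 2 on inputs from any ball. In a deep model with continuous blocks, we can therefore replace any chosen universal layers by such maps and leave the other layers unprefixed. Uniform continuity near the compact sets of activations makes the total error arbitrarily small.

**Safety implications.** Condition (3) is a checkable guarantee that a layer cannot be reprogrammed arbitrarily, regardless of prefix length or norm. Theorem 5 shows that random layers of practical shape have no such protection. Theorem 6 shows that no sound system of machine-checkable certificates covers every layer that does.

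**Limitations.** Our characterization concerns one layer and element-wise targets. It leaves open the exact class for deep models and general sequence-to-sequence targets, and it does not cover rotary position encodings. When some growth rate equals $1$, Theorem 3 rules out universality, but we do not give the approximable class explicitly. As in Petrov et al. (2024b), prefix vectors are not normalized. Our prefixes can be very long, and Corollary 1 bounds only their number of distinct vectors. We have not evaluated the determinant test on trained models.

## Impact Statement

This work is theoretical. It identifies when the weights of an attention layer restrict what a prefix can do, and shows that this cannot always be verified. The constructions require access to unbounded real-valued prefixes.

## References

- E. Bishop. A generalization of the Stone–Weierstrass theorem. *Pacific Journal of Mathematics*, 1961.
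- J. Hopcroft and J. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
- A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- J. Y.-C. Hu, W.-P. Wang, A. Gilani, C. Li, Z. Song and H. Liu. Fundamental limits of prompt tuning transformers: Universality, capacity and efficiency. *ICLR*, 2025.
- R.-Q. Jia. Subdivision schemes in $L_p$ spaces. *Advances in Computational Mathematics*, 1995.
- S. Kiefer. On computing the total variation distance of hidden Markov models. *ICALP*, 2018.
- P. P. Korovkin. On convergence of linear positive operators in the space of continuous functions. *Doklady Akademii Nauk SSSR*, 1953.
- B. Lester, R. Al-Rfou and N. Constant. The power of scale for parameter-efficient prompt tuning. *EMNLP*, 2021.
- X. L. Li and P. Liang. Prefix-tuning: Optimizing continuous prompts for generation. *ACL*, 2021.
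- M. Meyer, M. Michelessa, C. Chaux and V. Y. F. Tan. Memory limitations of prompt tuning in transformers. arXiv:2509.00421, 2025.
- R. Nakada, W. Ji, T. Cai, J. Zou and L. Zhang. A theoretical framework for prompt engineering: Approximating smooth functions with transformer prompts. arXiv:2503.20561, 2025.
- M. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics*, 1970.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- A. Petrov, P. Torr and A. Bibi. When do prompting and prefix-tuning work? A theory of capabilities and limitations. *ICLR*, 2024a.
- A. Petrov, P. Torr and A. Bibi. Prompting a pretrained transformer can be a universal approximator. arXiv:2402.14753, 2024b.
- V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. *Izvestiya: Mathematics*, 1997.
- H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.
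- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- Y. Wang, J. Chauhan, W. Wang and C.-J. Hsieh. Universality and limitations of prompt tuning. *NeurIPS*, 2023.

## A Localization to the Largest Trap

*Proof of Lemma 1.* Suppose $e(g;Q)=0$, and take a weighted prefix of small error. Perturb its weights to positive rationals and multiply them by a large common denominator. Use the resulting integers as multiplicities. Scaling all weights does not change $\nabla\phi_\pi$, and the input terms in (1) are bounded. Their effect therefore vanishes uniformly as the multiplier grows.

Conversely, let a prefix $P$ approximate $G$ within $\epsilon$. Fix $a$ and $x_T=x$, and put

$$y=H_a^\top x,\quad Z=Z_P(y),\quad F=W_a\nabla\phi_P(y),\quad \zeta_x(z)=e^{\langle y,z\rangle}(W_az-G_a(x)).$$

Equation (1) at the last position gives

$$\Big\|Z(F-G_a(x))+\sum_{j=1}^T\zeta_x(x_j)\Big\|\le\epsilon(Z+C), \tag{5}$$

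where $C$ is independent of $P$ and $X$.

The function $\zeta_x$ is not constant on the sphere. Otherwise $W_az=G_a(x)+c\,e^{-\langle y,z\rangle}$ for some vector $c$. Adding this identity at $z$ and $-z$ shows that $c\cosh\langle y,z\rangle$ is constant. Since $d\ge2$, either $c=0$ or $y=0$. Both force $W_a=0$, a contradiction.

By compactness, the diameter of the range of $\zeta_x$ is at least some $c_0>0$ for all $x$. Varying $x_1$ in (5) gives $Z\ge c_0/(2\epsilon)-C$. Dividing (5) by $Z$ then gives $\|F-G_a(x)\|=O(\epsilon)$ uniformly as $\epsilon\to0$. Along a sequence of such prefixes, the functions $W_a\nabla\phi_P$ therefore converge uniformly on $Q_a$ to the required $g_a$. ∎

A *cut* of a family $K$ is a triple $(a,p,c)$ with $W_ap=0$ and $\langle p,z\rangle<c$ for all $z\in C_a(K)$. In particular, $c>0$. Applying it replaces $K_a$ by $K_a\cap\{\langle p,\cdot\rangle\le c\}$. Its *slice* is $K_a\cap\{\langle p,\cdot\rangle\ge c\}$. A family is *reachable* if it is obtained from $Q$ by finitely many cuts.

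**Lemma A.1.** *The intersection $K^*$ of all reachable families is the largest trap. Given relatively open sets $O_a\subseteq Q_a$ containing $K_a^*$, some reachable family satisfies $K_a\subseteq O_a$ for all $a$.*

*Proof.* A cut remains valid for a smaller family. Concatenating two lists of cuts thus shows that reachable families are closed under finite intersections. The second claim follows by compactness.

Let $K'\subseteq K$ be a trap, and let $(a,p,c)$ be a cut of $K$. Every $y\in K_a'$ equals $v+z$ with $v\in V_a$ and $z\in C_a(K)$. Hence $\langle p,y\rangle=\langle p,z\rangle<c$. Cuts therefore preserve traps, and $K^*$ contains every trap.

Suppose some $y\in K_a^*$ lies outside the closed convex set $V_a+C_a(K^*)$. Choose $p,c$ with $\langle p,\cdot\rangle<c$ on that set and $\langle p,y\rangle>c$. Then $p\perp V_a$, so $W_ap=0$, and $c>0$. By the second claim, $(a,p,c)$ is a cut of some reachable family. It removes $y$, a contradiction. Thus $K^*$ is a trap. ∎

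**Lemma A.2 (One Head).** *Suppose $U_a\cap V_a=\{0\}$. Let $y_1,\dots,y_n$ be a $\delta$-net of a compact set $E\subseteq Q_a$, and let $\omega$ be the modulus of continuity of $g_a$. For every $\epsilon>\omega(2\delta)$, some weighted prefix with at most $n$ vectors gives head $a$ error below $\epsilon$ on $E$.*

*Proof.* The linear functional equal to $\langle y_i,\cdot\rangle$ on $U_a$ and to zero on $V_a$ is well defined. Represent it by a vector $k_i$, so that $W_ak_i=0$. Choose $v_i$ with $W_av_i=g_a(y_i)$.

Give $\lambda k_i+v_i$ the weight $e^{-\lambda\|y_i\|^2/2}$. Its value in head $a$ is $g_a(y_i)$, and its attention at $y\in U_a$ is proportional to

$$\exp\big(-\lambda\|y-y_i\|^2/2+\langle y,v_i\rangle\big).$$

As $\lambda\to\infty$, the total attention on indices with $\|y-y_i\|>2\delta$ vanishes uniformly on $E$. ∎

**Lemma A.3 (Undoing a Cut).** *Let the cut $(a,p,c)$ take $K$ to $K^-$. Suppose $\pi$ has error below $\epsilon$ on $K^-$, and $\pi'$ gives head $a$ error below $\epsilon$ on the slice. Then a weighted prefix with at most $|\operatorname{supp}\pi|+|\operatorname{supp}\pi'|$ vectors has error below $\epsilon$ on $K$.*

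*Proof.* By compactness, there is $\tau>0$ such that head $a$ has error below $\epsilon$ under $\pi$ on $K_a\cap\{\langle p,\cdot\rangle\le c+\tau\}$, and under $\pi'$ on $K_a\cap\{\langle p,\cdot\rangle\ge c-\tau\}$.

Translate $\pi'$ by $\lambda p$, multiply its weights by $e^{-\lambda c}$, and add it to $\pi$. The new potential has gradient

$$(1-s)\nabla\phi_\pi+s(\nabla\phi_{\pi'}+\lambda p),\qquad
s(y)=\frac{e^{\lambda(\langle p,y\rangle-c)}Z_{\pi'}(y)}{Z_\pi(y)+e^{\lambda(\langle p,y\rangle-c)}Z_{\pi'}(y)}.$$

Let $\lambda\to\infty$. On $K_b$ with $b\ne a$, the function $s$ decays exponentially and uniformly. Hence $\lambda s\to0$, and the output converges to that of $\pi$.

On $K_a$, the term $\lambda p$ is annihilated by $W_a$. The output is thus a convex combination of the outputs of $\pi$ and $\pi'$. Where $|\langle p,y\rangle-c|\le\tau$, both have error below $\epsilon$. Below this band $s\to0$ uniformly, and above it $s\to1$ uniformly. A large $\lambda$ therefore works. ∎

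*Proof of Theorem 1.* Clearly $e(g;Q)\ge e(g;K^*)$. Let $\pi$ have error below $\epsilon$ on $K^*$. By continuity and Lemma A.1, it has error below $\epsilon$ on some reachable family. Undo the finitely many cuts in reverse order, using Lemma A.2 on each nonempty slice and then Lemma A.3. The result has error below $\epsilon$ on $Q$. ∎

*Proof of Corollary 1.* Assume $L>0$, since one vector serves constant targets. The largest trap is trivial, so some list of $J$ cuts takes $Q$ into $Q/2$. With their thresholds multiplied by $2^{-i}$, the same cuts take any family inside $2^{-i}Q$ into $2^{-i-1}Q$.

Let $A$ bound the norms of all queries, and put $\delta=\epsilon/(3L)$. Apply these lists for every $i\geq0$ with $2^{-i}A>\delta$. On the remaining family, one vector with values $g_a(0)$ has error at most $L\delta$. Each slice at stage $i$ has a $\delta$-net of size at most $(3\cdot2^{-i}A/\delta)^r$. Lemmas A.2 and A.3 give error below $\epsilon$ with at most $1+2J(3A/\delta)^r$ vectors. Converting weights to multiplicities adds no distinct vectors. ∎

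## B Growth Rates and the Inverse Theorem

*Proof of Theorem 3.* Describe a family by the gauges $\kappa_a:\mathbb R^r\to[0,\infty]$ of its sets. By independence of the $U_b$, a point with coordinates $(q_b)_{b\ne a}$ lies in $C_a(K)$ exactly when $\sum_{b\ne a}\kappa_b(q_b)\le1$. By (2) and homogeneity, traps correspond to gauges satisfying

$$\kappa_a(q)\ge|q|_a,\qquad \kappa_a(q)\ge\sum_{b\ne a}\kappa_b(B_{ba}q). \tag{6}$$

The functions $N_a$ satisfy (6) and, by induction, lie below every solution. As increasing limits of norms, they are gauges of compact convex sets. Hence $K_a^*=\{N_a\le1\}$. Iterating (6), and noting that $\sum_nm_a^n$ also satisfies it, gives

$$\sup_nm_a^n(q)\le N_a(q)\le\sum_nm_a^n(q). \tag{7}$$

If $\rho>1$, then $N_a(q)=\infty$ for all $q\ne0$. The layer is universal by Theorem 2.

Suppose $\rho\le1$. We construct an invariant norm, in the spirit of Protasov (1997). Within the invariant tuple $(\{\gamma_a\le1\})_a$, choose a nonzero invariant tuple $(R_a')$ of least total dimension. For $0<t<1$, the function $\kappa_a^t=\sum_nt^nm_a^n$ is a norm on $R_a'$, and

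$$\kappa_a^t(q)\ge t\sum_{b\ne a}\kappa_b^t(B_{ba}q).$$

Divide all these norms by their overall maximum on the unit balls of the $R_a'$. By the Arzelà–Ascoli theorem, they converge along a sequence $t\uparrow1$ to seminorms $\kappa_a$, not all zero, satisfying the second inequality in (6).

Their kernels form an invariant tuple of smaller total dimension, so the kernels are zero. Each $\kappa_a$ is therefore a norm on $R_a'$. Extend it by $\infty$ elsewhere and multiply all the gauges by a large constant. This gives a nontrivial trap, so the layer is not universal. ∎

*Proof of Theorem 4.*

**The conditions hold almost everywhere.** Invertibility fails only on a proper algebraic set. The set of $M$ for which some growth rate equals $1$ is a projection of a Borel set, and hence is Lebesgue measurable. Multiplying the off-diagonal blocks by $t>0$ multiplies every growth rate by $t$. Each such ray thus meets the exceptional set at most $d$ times. Polar coordinates and Fubini's theorem show that it is null.

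For the rest of the proof, put $R_a=\operatorname{span}K_a^*$ and $\overline\Omega=\operatorname{conv}\bigcup_aK_a^*$. By (7), $R_a=\{\gamma_a<1\}$ in coordinates. The tuple $(R_a)$ is invariant, and $\sum_nm_a^n$ is a finite norm on $R_a$.

**A bound on the potential.** Let $\pi$ be a weighted prefix normalized to mass $1$, and write $\phi=\phi_\pi$. Then $\phi(0)=0$. Suppose $\|W_a\nabla\phi\|\le A$ on $Q_a$ for every $a$.

Let $y\in K_a^*$ have coordinates $q$. The point (2) is a convex combination $\sum_{b\ne a}w_bz_b$, where $z_b\in K_b^*$ and $w_bz_b$ has coordinates $B_{ba}q$. Convexity gives

$$\phi(y)\le\langle W_a\nabla\phi(y),M_{aa}^{-\top}q\rangle+\sum_{b\ne a}w_b\phi(z_b)
\le CA|q|_a+\sum_{b\ne a}w_b\phi(z_b),$$

with $C$ depending only on the layer. Since $\phi$ is smooth and vanishes at zero, $\phi(y)\le C_\pi|q|_a$ on every $Q_a$ for some constant $C_\pi$. Induction and homogeneity yield

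$$\phi(y)\le CA\sum_{k<n}m_a^k(q)+C_\pi m_a^n(q).$$

The last term vanishes as $n\to\infty$. Thus $\phi\le C'A$ on every $K_a^*$, and by convexity on $\overline\Omega$. The constant $C'$ is independent of $\pi$.

**Necessity.** By Lemma 1, take normalized weighted prefixes $\pi_n$ whose errors tend to zero. Their outputs are uniformly bounded. Let $\mu_n$ be their orthogonal projections onto $R$. By the preceding step, $\int e^{\langle y,p\rangle}d\mu_n$ is bounded uniformly in $n$ and $y\in\overline\Omega$.

Fix $y\in\Omega$. Applying this bound at small displacements of $y$ along both signs of an orthonormal basis of $R$ gives

$$\sup_n\int e^{\langle y,p\rangle+\eta\|p\|}d\mu_n(p)<\infty$$

for some $\eta>0$. At $y=0$, this proves tightness, so a subsequence converges weakly to a probability measure $\mu$. At every $y\in\Omega$, it proves uniform integrability of $(1+\|p\|)e^{\langle y,p\rangle}$. Hence $\phi_\mu$ is finite on $\Omega$ and $\nabla\phi_{\mu_n}(y)\to\nabla\phi_\mu(y)$.

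For $y\in R$, we have $\nabla\phi_{\pi_n}(y)-\nabla\phi_{\mu_n}(y)\in R^\perp$. Also $\operatorname{relint}K_a^*\subseteq\Omega$. Applying $W_a$ and taking limits gives (4).

**Sufficiency.** An invertible off-diagonal block in row $a$ implies $U_a\cap V_a=\{0\}$. By Theorem 1 and Lemma 1, it suffices to approximate $g$ on $K^*$.

For $0<t<1$, the functions $t\,g_a(ty)$ satisfy (4) on all of $K_a^*$, with $\mu$ dilated by $t$. They converge uniformly to $g_a$ as $t\uparrow1$. We may therefore assume that $\phi_\mu$ is finite near $\overline\Omega$ in $R$, and that

$$f_a:=g_a-W_a\nabla\phi_\mu$$

is a continuous map from $K_a^*$ to $W_a(R^\perp)$.

By (2) and invariance, $\dim(V_a\cap R)\ge\dim R_a$. Consequently,

$$\sum_a\dim W_a(R^\perp)=\sum_a\big(r-\dim(V_a\cap R)\big)\le\dim R^\perp.$$

Since $W_V$ is injective, it maps $R^\perp$ onto $\prod_aW_a(R^\perp)$. Choose $v_0\in R^\perp$ with $W_av_0=f_a(0)$ for all $a$. Let $J_a:W_a(R^\perp)\to R^\perp$ be a linear right inverse of $W_a$, and define

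$$v(y)=v_0+J_a(f_a(y)-f_a(0)),\qquad y\in K_a^*.$$

These sets meet only at zero. Thus $v$ is continuous on their union, and $W_av=f_a$ on $K_a^*$.

By truncating and discretizing $\mu$, choose a weighted prefix $\pi$ in $R$ with $\nabla\phi_\pi$ uniformly close to $\nabla\phi_\mu$ on $\overline\Omega$. This is possible because the exponential moments are finite on a neighborhood of that compact set. By the Stone–Weierstrass theorem, choose finitely many $k_j\in R$ and $v_j\in R^\perp$ such that $\sum_je^{\langle y,k_j\rangle}v_j/Z_\pi(y)$ is uniformly close to $v(y)$.

Add the vectors $k_j+v_j/\eta$ to $\pi$, each with weight $\eta$. As $\eta\downarrow0$, the gradient of the new potential converges uniformly on $\bigcup_aK_a^*$ to

$$\nabla\phi_\pi(y)+\frac{\sum_je^{\langle y,k_j\rangle}v_j}{Z_\pi(y)}.$$

Applying $W_a$ approximates $W_a\nabla\phi_\mu+f_a=g_a$ as closely as desired. ∎

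## C Random Layers

**Lemma C.1.** *For $h\ge3$, almost every $M$ gives an irreducible layer.*

*Proof.* Almost surely all blocks are invertible, so the subspaces in an invariant tuple have equal dimension. Its first subspace is invariant under both $B_{12}B_{21}$ and $B_{13}B_{31}$. With the other blocks fixed, this pair is an invertible linear function of $(M_{21},M_{31})$.

Almost every pair of matrices generates the full matrix algebra. Indeed, failure is an algebraic condition, and a cyclic shift together with a diagonal matrix with distinct entries does generate it. The first subspace is therefore $\{0\}$ or $\mathbb R^r$. ∎

*Proof of Theorem 5.* In an irreducible layer, the nonzero invariant tuple $(\{\gamma_a\le\rho\})_a$ is full. Hence every nonzero vector has growth rate $\rho$.

Let $e_1,\dots,e_r$ be the standard basis. Hadamard's inequality gives $\sum_i\|Be_i\|\ge|\det B|^{1/r}$ for every $r\times r$ matrix $B$. Apply this to each product appearing in $m_a^n$. By equivalence of norms,

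$$\sum_im_a^n(e_i)\ge c\sum_b(D^n)_{ab}$$

for a constant $c>0$. Thus $\rho$ is at least the spectral radius of $D$, and Theorem 3 proves the first claim.

For the second claim, scale the Gaussian entries to have variance $1$. Write the $b$-th block column of $W_K^{-1}$ as $O_bS_b$, where $O_b$ has orthonormal columns and $S_b$ is invertible. Then $M_{ab}=\Gamma_{ab}S_b$, and each $\Gamma_{ab}=W_aO_b$ is a standard Gaussian matrix. The matrix $D$ is diagonally similar to the matrix with zero diagonal and entries

$$D'_{ab}=|\det\Gamma_{ab}/\det\Gamma_{aa}|^{1/r}.$$

If all these entries exceed $1/(h-1)$, all row sums exceed $1$, and so does the spectral radius.

Put $X=|\det\Gamma_{aa}|$ and $Y=|\det\Gamma_{ab}|$. Each is distributed as a product of independent chi variables $\chi_1,\dots,\chi_r$. We have

$$\mathbb E\chi_1^{-1/2}\,\mathbb E\chi_2^{-1/2}=\sqrt\pi<2,\qquad
\mathbb E\chi_k^{-1/2}\le(\mathbb E\chi_k^{-2})^{1/4}=(k-2)^{-1/4}\quad(k\ge3).$$

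Hence $\mathbb EY^{-1/2}\le2((r-2)!)^{-1/4}$, while $\mathbb EX^2=r!$. Hölder's inequality, which needs no independence between $X$ and $Y$, gives

$$\mathbb E(X/Y)^{2/5}\le(\mathbb EX^2)^{1/5}(\mathbb EY^{-1/2})^{4/5}\le2r^{2/5}.$$

By Markov's inequality,
$$\Pr\big[D'_{ab}\le1/(h-1)\big]\le2r^{2/5}(h-1)^{-2r/5}.$$
A union bound and Lemma C.1 finish the case $h\ge3$.

For $h=2$, universality requires $|\det(B_{12}B_{21})|>1$. Exchanging $W_1$ and $W_2$ preserves their distribution and replaces this absolute determinant by its reciprocal. The probability is therefore at most $1/2$. ∎

## D Undecidability with Three Heads

We use the modified Post correspondence problem. Given pairs of nonempty words $(u_i,v_i)_{i\le k}$ over $\{1,2\}$, it asks whether

$$u_1u_{i_1}\cdots u_{i_n}=v_1v_{i_1}\cdots v_{i_n}$$

for some $n\ge0$ and some indices. This problem is undecidable (Hopcroft and Ullman, 1979). Its solvable instances are recursively enumerable, so its unsolvable instances are not. The first step below is a classical matrix encoding (Paterson, 1970; Paz, 1971). Detecting a negative term through a sum of absolute values also appears in Kiefer (2018).

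*Proof of Theorem 6.* We may assume $u_1\ne v_1$.

**Step 1: A matrix series.** Read words as base-three integers, which is injective on words over $\{1,2\}$. If the two current words have values $z,z'$, appending pair $i$ acts on $(z,z',1)$ by a nonsingular integer matrix. On the tensor square of this vector, $2(z-z')^2-1$ is a linear functional. It is negative exactly when the words agree.

Take $k$ copies of this nine-dimensional space. Let $E_0$ shift the copies cyclically, and let $E_1$ append pair $i$ in copy $i$. Let $\alpha$ encode $(u_1,v_1)$ in the first copy, and let $\beta^\top$ sum the above functional over the copies. For a binary word $w$, write $E_w$ for the corresponding matrix product and set

$$f(w)=\beta^\top E_w\alpha.$$

Then $f$ is positive at the empty word, and it takes a negative value exactly when the instance is solvable.

Pass to the quotient by the invariant subspace $\{q:\beta^\top E_wq=0\text{ for all }w\}$, which is computable by linear algebra over $\mathbb Q$. The matrices $E_0,E_1$ remain invertible. Let $r$ be the dimension of the quotient.

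Scale both matrices by a small positive rational so that $\|E_0\|+\|E_1\|<1$ and $\sum_wf(w)>0$. Then scale $\alpha$ by a positive rational so that

$$\sum_wf(w)=\beta^\top(I-E_0-E_1)^{-1}\alpha=1. \tag{8}$$

These operations preserve the signs of $f$. Now $\nu(q)=\sum_w|\beta^\top E_wq|$ is a norm satisfying

$$\nu(q)=|\beta^\top q|+\nu(E_0q)+\nu(E_1q). \tag{9}$$

We have $\nu(\alpha)=1$ if the instance is unsolvable, and $\nu(\alpha)>1$ otherwise.

**Step 2: The layer.** Set

$$B_{21}=B_{13}=I,\qquad B_{12}=E_0,\qquad B_{31}=E_1,\qquad B_{32}=-\alpha\beta^\top,\qquad B_{23}=0.$$

Take $W_K=I$, $W_Q^a=[I\ 0\ 0]$ and $W_V=M$, where $M_{aa}=I$ and $M_{ab}=-B_{ba}^\top$.

A vector $(q_1,q_2,q_3)\in\ker M^\top$ satisfies $q_2=q_1$, $q_3=(E_1-\alpha\beta^\top)q_1$ and

$$(I-E_0-E_1+\alpha\beta^\top)q_1=0.$$

By (8), the last matrix has determinant $2\det(I-E_0-E_1)\ne0$. Thus $M$ is invertible and the layer is standard.

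**Step 3: An unsolvable instance gives a trap.** Consider the norms

$$\kappa_1=\kappa_3=\nu,\qquad \kappa_2(q)=\nu(E_0q)+|\beta^\top q|.$$

By (9) and $\nu(\alpha)=1$, they satisfy the second condition in (6) with equality. A large common multiple also satisfies the first. There is a nontrivial trap, so the layer is not universal.

**Step 4: A solvable instance gives universality.** By (6),

$$N_3\ge N_1,\qquad N_2(q)\ge N_1(E_0q)+|\beta^\top q|N_3(\alpha),\qquad N_1(q)\ge N_2(q)+N_3(E_1q),$$

where $0\cdot\infty=0$. Therefore

$$N_1(q)\ge|\beta^\top q|N_1(\alpha)+N_1(E_0q)+N_1(E_1q).$$

Iterating gives $N_1(q)\ge\nu(q)N_1(\alpha)$. Since $\nu(\alpha)>1$ and $N_1(\alpha)>0$, we must have $N_1(\alpha)=\infty$. Hence $N_1$ is infinite at every nonzero vector. So are $N_3$ and, because $E_0$ is invertible, $N_2$. The largest trap is trivial.

The layer is thus universal exactly when the instance is solvable, which proves both claims. ∎
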